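\documentclass[aps,pre,amsmath,amssymb,onecolumn,notitlepage]{revtex4-1}
\usepackage{bm}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\bx}{\bm{x}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bb}{\bm{b}}
\newcommand{\be}{\bm{e}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathcal{N}}

\begin{document}

\title{Bounds on the classical and quantum SAT-UNSAT exponents of the
zero-margin perceptron with random labels}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the zero-margin spherical perceptron with random labels on an
arbitrary fixed set of generic patterns. Its stationary points of
positive energy are in exact correspondence with those of the linearized
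perceptron on a random half of the patterns. In particular, it has on
average at most two local minima of positive energy. For patterns with
bounded covariance, we prove that the exponents of the Gaussian
linearized model are one-sided bounds. At a small distance $\epsilon$
above the SAT-UNSAT transition, the energy per variable is
$O(\epsilon^2)$, and the harmonic susceptibilities to thermal
fluctuations, quantum fluctuations, and a random field are at least of
order $\epsilon^{-1}$, $\log(1/\epsilon)$, and $\epsilon^{-3}$. Below the
transition, the largest margin is $O(\epsilon)$, and for normalized
patterns the hard-wall zero-point energy per variable is at least of
order $\hbar^2\epsilon^{-2}$. Examples attain all these orders.
\end{abstract}

\maketitle

\section{Introduction}

In the perceptron problem, one looks for a hyperplane in $N$ dimensions
that separates $M=\alpha N$ patterns according to their labels. If the
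labels are random, solutions disappear at $\alpha_c=2$. Cover proved that
this SAT-UNSAT transition point is the same for every set of patterns in
general position~\cite{cover}. His theorem does not describe the critical
behavior around that point.

For Gaussian patterns, the critical behavior has been studied in detail.
Let $\epsilon=|\alpha-\alpha_c|$. In the SAT phase, the largest margin
vanishes linearly in $\epsilon$~\cite{gardner,st}, and simulations of the
quantum model with hard walls give a zero-point energy proportional to
$\epsilon^{-2}$~\cite{artiaco}. In the UNSAT phase, replica calculations
give an energy proportional to $\epsilon^2$ and a vibrational density of
states that is flat down to a frequency of order
$\epsilon$~\cite{franz2015,franz2017,franz2019}.

Ikeda~\cite{ikeda} examined the linearized perceptron, in which the
inequalities are replaced with equalities. With Gaussian patterns, it
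reproduces the classical scaling of the zero-margin perceptron, including
a thermal susceptibility proportional to $\epsilon^{-1}$. He found that
the quantum susceptibility diverges only as $\log(1/\epsilon)$, and that
the response to a random field diverges throughout the UNSAT phase. These
results rest on the Marchenko-Pastur law, and they raise two questions.
Is there an exact relation between the two models? And could a better
choice of patterns weaken the singularities, for instance by removing the
quantum logarithm?

Existing results for non-Gaussian perceptrons concern particular
ensembles, such as orthogonally invariant matrices~\cite{shinzato,openai}
and mixtures~\cite{gerace}. Stationary points have been counted for
Gaussian patterns at the level of exponential rates~\cite{kentdobias}.
For linear constraints, the small eigenvalues are controlled for matrices
with independent entries~\cite{wei}, and the limiting spectrum is known
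for random subsets of incoherent tight frames~\cite{kunisky}. The closest
distribution-free result that we know is Mourtada's lower bound on the
mean trace of an inverse sample covariance matrix~\cite{mourtada}. It
corresponds to the thermal exponent of the linear model, but it does not
count the modes below a given frequency. Such counts are the aim of the
variational arguments of jamming theory. These assume that the floppy
modes of a cut network are extended~\cite{wnw}, or that responses to
local strains obey a scaling hypothesis and overlap weakly~\cite{yan}.

Here we answer both questions. We fix arbitrary generic patterns and let
only the labels be random. We first show that, summed over the labels,
the stationary points of the perceptron with positive energy are exactly
those of the linearized perceptron, summed over all subsets of the
patterns. For patterns with bounded covariance, we then prove that the
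fraction of modes below a frequency $\omega$ is at least proportional to
$\omega$, down to $\omega$ of order $\epsilon$. No hypothesis on the shape
of the modes is needed. This bounds the energy and the three
susceptibilities in the UNSAT phase, all susceptibilities being harmonic
coefficients at a local minimum. In the SAT phase, we bound the gaps of
every solution, and from this the margin and, for normalized patterns,
the exact hard-wall ground state energy. All these bounds have the
optimal order in $\epsilon$. If the patterns have bounded length but
unbounded covariance, all but the last bound survive with logarithmic
losses.

We borrow three ideas. Counting the sign choices that make a given active
set optimal is standard in the average-case analysis of linear
programming~\cite{maysmith,adler}. The corresponding count for
projections onto the chambers of a hyperplane arrangement underlies
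Refs.~\cite{klivans,kabluchko}. Cutting constraints to obtain trial modes
is due to Wyart, Nagel, and Witten~\cite{wnw}.

Section~\ref{sec:cl} treats the classical model, Sec.~\ref{sec:qu} the
quantum model, and Sec.~\ref{sec:rf} the random field. Examples attaining
the bounds are given in Sec.~\ref{sec:opt}, and patterns with unbounded
covariance are treated in Sec.~\ref{sec:cov}. Section~\ref{sec:sum}
collects the conclusions and open problems.

\section{Classical model}
\label{sec:cl}

Fix patterns $\bxi^1,\dots,\bxi^M\in\mathbb{R}^N$ and put
$\ba_\nu=\bxi^\nu/\sqrt N$. The labels $y_\nu=\pm1$ are independent and
uniform. On the sphere $\bx\cdot\bx=N$, the gaps and the cost function
are
\begin{align}
h_\nu(\bx)=y_\nu\,\ba_\nu\cdot\bx,\qquad
V_y(\bx)=\frac12\sum_{\nu=1}^M\min\{h_\nu(\bx),0\}^2 .
\end{align}
A solution is a point of the sphere in the cone
$K_y=\{\bx:h_\nu(\bx)\ge0\text{ for all }\nu\}$. For
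$S\subset\{1,\dots,M\}$, the linearized perceptron with constraints $S$
has the cost function
\begin{align}
V_S(\bx)=\frac12\,\bx\cdot W_S\,\bx,\qquad
W_S=\sum_{\nu\in S}\ba_\nu\ba_\nu^{\mathsf T}.
\end{align}
We write $\lambda_1\le\dots\le\lambda_N$ for the eigenvalues of $W_S$,
$P_S$ for the orthogonal projector onto its kernel, and $W$ for the
matrix that contains all $M$ patterns. A \emph{random half} is a
uniformly distributed subset $S$.

We call the patterns \emph{generic} if
\begin{itemize}
\item[(G1)] any $N$ or fewer of them are linearly independent;
\item[(G2)] for every $S$, no eigenvector of $W_S$ with a positive
eigenvalue is orthogonal to any of the $M$ patterns.
\end{itemize}
By (G1), $\tr P_S=\max\{N-|S|,0\}$. By (G2), the positive eigenvalues of
$W_S$ are simple, since a larger eigenspace would contain a vector
orthogonal to $\ba_1$. Under (G1), a solution exists with probability
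$2^{1-M}\sum_{j<N}\binom{M-1}{j}$~\cite{cover}. This tends to one for
$\alpha<2$ and to zero for $\alpha>2$.

The non-generic pattern sets lie in the zero set of a nonzero polynomial.
For (G1) this is clear. Given (G1), the matrix $W_S$ has rank
$r=\min\{|S|,N\}$, and (G2) holds for the pair $(S,\nu)$ if
$W_S\ba_\nu,\dots,W_S^r\ba_\nu$ are independent. Their Gram determinant
is a polynomial in the patterns. To see that it is not identically zero,
place the patterns in $\mathbb{R}^r$ and take $\ba_\nu=(1,\dots,1)$. If
$\nu\notin S$, choose $W_S={\rm diag}(1,\dots,r)$, which gives a
Vandermonde matrix. If $\nu\in S$, choose
$W_{S\setminus\nu}={\rm diag}(0,\dots,r-1)$. Then $\ba_\nu$ is cyclic for
$W_{S\setminus\nu}$, hence also for $W_S$, and $W_S$ is invertible on
$\mathbb{R}^r$.

We begin with the relation between the two models.

\begin{theorem}
\label{th:map}
Let the patterns be generic. There is a bijection
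$(y,\bx)\leftrightarrow(S,\bx)$ between the stationary points of the
functions $V_y$ with positive energy and those of the functions $V_S$
with positive energy, such that $V_y=V_S$ near $\bx$. For $0\le k<N$, the
mean number of stationary points of $V_y$ with positive energy and $k$
unstable directions is
\begin{align}
2\,\PP(|S|\ge N-k),
\label{eq:count}
\end{align}
where $S$ is a random half.
\end{theorem}

\begin{proof}
The function $V_y$ is continuously differentiable, and
$\nabla V_y(\bx)=W_S\bx$ with the contact set $S=\{\nu:h_\nu(\bx)<0\}$.
A stationary point on the sphere therefore satisfies $W_S\bx=\mu\bx$ and
has the energy $\mu N/2$. If $\mu>0$, no gap vanishes by (G2), so
$V_y=V_S$ near $\bx$.

Conversely, let $\bx$ be an eigenvector of $W_S$ on the sphere with a
positive eigenvalue. By (G2), exactly one labeling has the contact set
$S$ at $\bx$:
\begin{align}
y_\nu=\begin{cases}
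-\sgn(\ba_\nu\cdot\bx)&\nu\in S,\\
\phantom{-}\sgn(\ba_\nu\cdot\bx)&\nu\notin S.
\end{cases}
\end{align}
For this labeling $\bx$ is stationary, and the two maps are inverse to
each other.

If $\mu=\lambda_{k+1}>0$, the Hessian on the sphere has the eigenvalues
$\lambda_i-\lambda_{k+1}$ with $i\ne k+1$. None is zero, and $k$ are
negative. Thus $V_S$ has two points of index $k$ with positive energy if
$\lambda_{k+1}>0$, that is, if $|S|\ge N-k$, and none otherwise. There
are $2^M$ labelings and $2^M$ subsets, which gives Eq.~(\ref{eq:count}).
\end{proof}

The case $k=0$ shows that the mean number of local minima of positive
energy is at most two. Moreover, for any family $\mathcal B$ of subsets,
\begin{align}
\PP\big(V_y\text{ has a local minimum of positive energy
with contact set in }\mathcal B\big)\le2\,\PP(S\in\mathcal B).
\label{eq:transfer}
\end{align}

From now on we consider a sequence of pattern sets with $N\to\infty$ and
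$M/N\to\alpha$, and put $\epsilon=|\alpha-2|$. ``With high probability''
means with probability tending to one at fixed $\alpha$. For random
quantities, $o(1)$ refers to convergence in probability. Except in
Sec.~\ref{sec:cov}, we assume bounded covariance,
\begin{align}
\|W\|\le\Lambda,
\label{eq:cov}
\end{align}
with $\Lambda$ independent of $N$. In the rest of this section, this
assumption is used only through the inequality
\begin{align}
\tr P_RW\le\Lambda\tr P_R
\label{eq:kernel}
\end{align}
for subsets $R$ of the patterns.

We first look at the SAT phase. Let $\kappa=\max_{\bx}\min_\nu
h_\nu(\bx)$ be the largest margin on the sphere. The next theorem says
that, close to the transition, every solution has nearly $N$ gaps of
order $\epsilon$ or less.

\begin{theorem}
\label{th:gaps}
Assume (G1), Eq.~(\ref{eq:cov}), and $0<\alpha<2$. Put
$h_0=\epsilon\sqrt{\alpha\Lambda/\pi}$. For any fixed $h,\eta>0$, with
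high probability every solution $\bx$ satisfies
\begin{align}
\frac1N\#\{\nu:h_\nu(\bx)\le h\}\ge\frac\alpha2-\sqrt{\frac{h_0}{h}}-\eta .
\label{eq:gaps}
\end{align}
In particular,
\begin{align}
\kappa\le4\sqrt{\frac{\Lambda}{\pi\alpha^3}}\;(2-\alpha)+o(1).
\label{eq:margin}
\end{align}
\end{theorem}

\begin{proof}
We project a Gaussian vector onto $K_y$ and show that few of the
resulting contact forces are small. Force balance then bounds the gaps.

\emph{Step 1: forces.} Let $\bg$ be a standard Gaussian vector in
$\mathbb{R}^N$. For $|S|<N$, define $\bv$ and $c_\nu$ by
\begin{align}
\bv=P_S\bg,\qquad \bv-\bg=\sum_{\nu\in S}c_\nu\ba_\nu .
\end{align}
By (G1), almost surely $c_\nu\ne0$ for $\nu\in S$ and
$\ba_\nu\cdot\bv\ne0$ for $\nu\notin S$. Define labels by
$y_\nu=\sgn c_\nu$ on $S$ and $y_\nu=\sgn(\ba_\nu\cdot\bv)$ outside $S$.
Then $\bv\in K_y$, $(\bv-\bg)\cdot\bv=0$, and
\begin{align}
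(\bv-\bg)\cdot\bx=\sum_{\nu\in S}|c_\nu|\,h_\nu(\bx)\ge0
\qquad\text{for }\bx\in K_y .
\label{eq:balance}
\end{align}
So $\bv$ is the unique point of $K_y$ nearest to $\bg$. At fixed $\bg$,
the labels therefore determine $\bv$, and with it
$S=\{\nu:\ba_\nu\cdot\bv=0\}$. The map $S\mapsto y$ is thus injective.

Extend this map, by any fixed rule, to a bijection from all subsets to
all labelings. Now let $S$ be a random half independent of $\bg$, and let
$y$ be its image. Conditionally on $\bg$, the labeling $y$ is uniform.
Hence $y$ is also independent of $\bg$. Since $\alpha<2$, we have $|S|<N$
with high probability, and then Eq.~(\ref{eq:balance}) holds.

\emph{Step 2: small forces are rare.} For $t>0$, let
$Z_t=\#\{\nu\in S:|c_\nu|\le t\}$, with $Z_t=0$ if $|S|\ge N$. Given $S$
with $|S|<N$, the $c_\nu$ are centered Gaussian variables whose
covariance is the inverse of the Gram matrix of $(\ba_\nu)_{\nu\in S}$.
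Let $R\subset S$. By the Schur complement formula, the covariance of
$(c_\nu)_{\nu\in R}$ is the inverse of the Gram matrix of
$(P_{S\setminus R}\ba_\nu)_{\nu\in R}$. We bound the joint density by its
value at the origin and use Hadamard's inequality:
\begin{align}
\PP\big(|c_\nu|\le t\text{ for all }\nu\in R\,\big|\,S\big)
\le\prod_{\nu\in R}\sqrt{\frac2\pi}\;t\,|P_{S\setminus R}\ba_\nu| .
\end{align}
Sum over $S$ with weight $2^{-M}$ and over $R\subset S$ of size $r$,
using $S\setminus R$ as the summation variable. This gives
\begin{align}
\EE\binom{Z_t}{r}\le\frac{t^r}{r!}\,\EE\,L^r,\qquad
L=\sqrt{\frac2\pi}\sum_{\nu\notin S}|P_S\ba_\nu| .
\label{eq:moments}
\end{align}
The Cauchy-Schwarz inequality gives $L^2\le(2/\pi)(M-|S|)\tr P_SW$. We
also have $|S|/N\to\alpha/2$ and $\tr P_S/N\to\epsilon/2$. By
Eq.~(\ref{eq:kernel}), $L/N$ is bounded, and
\begin{align}
\frac LN\le\gamma+o(1),\qquad
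\gamma=\sqrt{\frac{\alpha\Lambda\epsilon}{2\pi}} .
\end{align}
For fixed $r$ and $u>0$, Markov's inequality and Eq.~(\ref{eq:moments})
yield
\begin{align}
\limsup_{N\to\infty}\PP\big(Z_t\ge(\gamma t+u)N\big)
\le\left(\frac{\gamma t}{\gamma t+u}\right)^r .
\end{align}
Since $r$ is arbitrary, $Z_t/N\le\gamma t+o(1)$. As $Z_t\le N$, dominated
convergence shows that
$I=\int_0^{1/\gamma}\max\{Z_t/N-\gamma t,0\}\,dt$ tends to zero in mean.
If $|S|<N$, every $J\subset S$ with $|J|=mN$ satisfies
\begin{align}
\frac1N\sum_{\nu\in J}|c_\nu|
\ge\int_0^{m/\gamma}\left(m-\frac{Z_t}{N}\right)dt
\ge\frac{m^2}{2\gamma}-I .
\label{eq:forces}
\end{align}

\emph{Step 3: gaps.} For each $y$, choose a solution $\bx$ that minimizes
the left side of Eq.~(\ref{eq:gaps}). If there is no solution, an event
of vanishing probability, take any point of the sphere. Then $\bx$ is
independent of $\bg$, so $\bg\cdot\bx/N\to0$. Also
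$|\bv|^2/N\to\epsilon/2$, because $S$ is independent of $\bg$. Apply
Eqs.~(\ref{eq:balance}) and (\ref{eq:forces}) with
$J=\{\nu\in S:h_\nu(\bx)>h\}$:
\begin{align}
\frac{h\,m^2}{2\gamma}\le\frac{(\bv-\bg)\cdot\bx}{N}+o(1)
\le\sqrt{\frac\epsilon2}+o(1).
\end{align}
Thus $m^2\le h_0/h+o(1)$. At least $|S|-mN$ gaps are at most $h$, which
proves Eq.~(\ref{eq:gaps}). Its right side is positive when
$h>4h_0/\alpha^2$ and $\eta$ is small, which proves
Eq.~(\ref{eq:margin}).
\end{proof}

We turn to the UNSAT phase. By Eq.~(\ref{eq:transfer}), it is enough to
study the linearized model on a random half.

\begin{lemma}
\label{lem:soft}
Assume (G1), Eq.~(\ref{eq:cov}), and $\alpha=2+\epsilon>2$. Let $n$ be an
integer with $3\le n\le2/(3\epsilon)$, and let $S$ be a random half. With
high probability, $W_S$ has at least $N/(24n)$ eigenvalues in
$[0,9\Lambda/n^2]$.
\end{lemma}

\begin{proof}
Put $w=2^{1/n}$ and $t=1-1/w$, so that $t\le(\log2)/n\le w-1$. Let
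$S_1,\dots,S_n$ be independent sets, each containing every index
independently with probability $t$. Their union $S$ is a random half. We
cut one of these sets at a time and average the projectors onto the
resulting zero modes:
\begin{align}
R_j=\bigcup_{i\ne j}S_i,\qquad P_j=P_{R_j},\qquad
\bar P=\frac1n\sum_{j=1}^nP_j .
\end{align}
We shall see that the averaging lowers the energy of these modes by a
factor $n$, while their norm drops only by a constant factor.

Let $R_{12}=\bigcup_{i\ge3}S_i$. An index belongs to $R_1$ with
probability $1-w/2$ and to $R_{12}$ with probability $1-w^2/2$. Define
\begin{align}
k_1=\frac\alpha2(w-1)-\frac\epsilon2,\qquad
k_2=k_1+\frac\alpha2\,w(w-1).
\end{align}
Since $\epsilon\le2/(3n)\le w-1$, $\alpha\ge2$, and $w\le2$, we have
\begin{align}
k_1\ge\frac\alpha4(w-1)\ge\frac{\log2}{2n},\qquad k_2\le5k_1 .
\label{eq:k}
\end{align}
By (G1) and the law of large numbers, $\EE\tr P_1/N\to k_1$ and
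$\EE\tr P_{R_{12}}/N\to k_2$.

\emph{Energy.} If $\nu\in S_i$, then $P_j\ba_\nu=0$ for all $j\ne i$, so
$\bar P\ba_\nu=P_i\ba_\nu/n$. Since $S_i$ is independent of $P_i$,
\begin{align}
\EE\tr\bar PW_S\bar P
\le\frac1{n^2}\sum_{i=1}^n\EE\sum_{\nu\in S_i}|P_i\ba_\nu|^2
=\frac tn\,\EE\tr P_1W
\le\frac{\Lambda\log2}{n^2}\,k_1N+o(N).
\label{eq:energy}
\end{align}

\emph{Norm.} Condition on $S_3,\dots,S_n$. Then $P_1$ is a function of
$S_2$, and $P_2$ is the same function of $S_1$. They are therefore
independent and have a common conditional mean $Q$, so
$\EE\tr P_1P_2=\EE\tr Q^2$. The range of $Q$ lies in that of
$P_{R_{12}}$. By the Cauchy-Schwarz inequality,
\begin{align}
(\EE\tr P_1)^2=(\EE\tr QP_{R_{12}})^2
\le\EE\tr P_1P_2\;\EE\tr P_{R_{12}} .
\end{align}
The same holds for every pair $i\ne j$, and $\tr P_i^2\ge\tr P_iP_j$.
Hence
\begin{align}
\EE\tr\bar P^2\ge\frac{k_1^2}{k_2}N-o(N)\ge\frac{k_1}5N-o(N).
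\label{eq:norm}
\end{align}

\emph{Counting.} Let $\Pi$ be the spectral projector of $W_S$ on
$[0,\lambda]$, where $\lambda=9\Lambda/n^2$. As matrices,
$1\le\Pi+W_S/\lambda$ and $0\le\bar P\le1$. Therefore
\begin{align}
\tr\bar P^2\le\tr\Pi+\lambda^{-1}\tr\bar PW_S\bar P .
\end{align}
With Eqs.~(\ref{eq:k}), (\ref{eq:energy}), and (\ref{eq:norm}), this
gives
\begin{align}
\liminf_{N\to\infty}\frac{\EE\tr\Pi}{N}
\ge\frac{\log2}{2n}\left(\frac15-\frac{\log2}9\right)>\frac1{24n}.
\end{align}
Adding or removing one index changes $W_S$ by a matrix of rank one, and
hence $\tr\Pi$ by at most one. By the Efron-Stein inequality, the
variance of $\tr\Pi$ is at most $M$. Chebyshev's inequality completes the
proof.
\end{proof}

By Theorem~\ref{th:map}, a local minimum of $V_y$ with positive energy
has the energy per variable $e=\lambda_1/2$ and the frequencies
$\omega_i=\sqrt{\lambda_i-\lambda_1}$, $i=2,\dots,N$. Here the
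$\lambda_i$ belong to its contact set. Its integrated density of states
is $\NN(\omega)=N^{-1}\#\{i\ge2:\omega_i\le\omega\}$.

\begin{theorem}
\label{th:dos}
Let the patterns be generic and satisfy Eq.~(\ref{eq:cov}), and let
$\alpha=2+\epsilon$ with $0<\epsilon\le1/6$. With high probability, every
local minimum of $V_y$ satisfies $0<e\le18\Lambda\epsilon^2$ and
\begin{align}
\NN\big(s\sqrt\Lambda\big)\ge\frac{s}{100}
\qquad\text{for all }6\epsilon\le s\le1 .
\label{eq:dos}
\end{align}
The same holds for the ground state of the linearized perceptron on a
random half.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:soft} holds simultaneously for the finitely many
admissible $n$. For $6\epsilon\le s\le1$, take $n=\lceil3/s\rceil$. Then
$3\le n\le4/s\le2/(3\epsilon)$, so $W_S$ has at least $sN/96$ eigenvalues
not exceeding $\Lambda s^2$. The case $s=6\epsilon$ gives
$\lambda_1\le36\Lambda\epsilon^2$. Discarding $\lambda_1$ and using
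$\omega_i^2\le\lambda_i$ gives Eq.~(\ref{eq:dos}) for large $N$. Also
$\lambda_1>0$ with high probability, because $|S|/N\to\alpha/2>1$. This
proves the claim for the linearized model. By Cover's theorem, with high
probability all local minima of $V_y$ have positive energy, and
Eq.~(\ref{eq:transfer}) carries the claim over to them.
\end{proof}

Equation~(\ref{eq:dos}) says that the frequency at the quantile $s/100$
is at most $\sqrt\Lambda\max\{s,6\epsilon\}$. For every $r>0$, we get
\begin{align}
\frac1N\sum_{i=2}^N\omega_i^{-r}
\ge\frac1{100\,\Lambda^{r/2}}\int_0^1\frac{ds}{\max\{s,6\epsilon\}^r}.
\label{eq:inverse}
\end{align}
In the harmonic approximation at temperature $T$, the mode $i$ has the
variance $T/\omega_i^2$. We define the thermal susceptibility $\chi_T$ as
the coefficient of $T$ in the mean square displacement per variable. This
is the finite-$N$ form of the quantity in Ref.~\cite{ikeda}. Taking $r=2$
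in Eq.~(\ref{eq:inverse}) gives the following.

\begin{corollary}
\label{cor:T}
Under the assumptions of Theorem~\ref{th:dos}, with high probability
every local minimum satisfies
\begin{align}
\chi_T=\frac1N\sum_{i=2}^N\frac1{\omega_i^2}
\ge\frac1{600\,\Lambda\epsilon}.
\end{align}
\end{corollary}

\section{Quantum model}
\label{sec:qu}

We now let $\bx$ be the position of a quantum particle of unit mass. In
the SAT phase we use hard walls, as in Ref.~\cite{artiaco}. The ground
state energy is
\begin{align}
E_0=\frac{\hbar^2}2\inf_\psi\int|\nabla\psi|^2 ,
\end{align}
where $\psi$ runs over the normalized smooth functions on the sphere that
are supported in the interior of $K_y$. The lengths of the patterns do
not affect $E_0$, so we normalize them.

\begin{theorem}
\label{th:wall}
Assume $|\ba_\nu|=1$ for all $\nu$, (G1), Eq.~(\ref{eq:cov}), and
$0<\alpha<2$. With high probability, for every $\hbar>0$,
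\begin{align}
\frac{E_0}N\ge\frac{\hbar^2}8
\left[\frac{\alpha^4}{160\,\Lambda^2(2-\alpha)^2}-1\right].
\end{align}
\end{theorem}

\begin{proof}
Extend $\psi$ to $\mathbb{R}^N$, $N\ge3$, by
$\Psi(\bx)=C e^{-|\bx|^2/4}\psi(\sqrt N\bx/|\bx|)$, with $C$ fixed by
normalization. Under the density $\Psi^2$, the variable $|\bx|^2$ is
chi-squared with $N$ degrees of freedom and is independent of the
direction of $\bx$. The mean of $N/|\bx|^2$ is $N/(N-2)$, so
\begin{align}
\int|\nabla\Psi|^2=\frac N4+\frac N{N-2}\int|\nabla\psi|^2 .
\end{align}
The function $\Psi$ vanishes where $h_\nu\le0$. Hardy's inequality on the
lines parallel to $\ba_\nu$ gives
\begin{align}
\int(\ba_\nu\cdot\nabla\Psi)^2\ge\frac14\int\frac{\Psi^2}{h_\nu^2}
=\frac{N}{4(N-2)}\int\frac{\psi^2}{h_\nu^2}.
\end{align}
By Eq.~(\ref{eq:cov}), the sum of the left side over $\nu$ is at most
$\Lambda\int|\nabla\Psi|^2$. Therefore
\begin{align}
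\int|\nabla\psi|^2\ge\frac1{4\Lambda}\int\psi^2\sum_\nu h_\nu^{-2}
-\frac N4 .
\end{align}
Apply Theorem~\ref{th:gaps} with $h=9h_0/\alpha^2$. Every solution has at
least $(\alpha/6-\eta)N$ gaps not exceeding $h$. Since
$\alpha/(6h^2)=\pi\alpha^4/(486\Lambda\epsilon^2)$ and $486/\pi<160$, a
small enough $\eta$ gives
$\sum_\nu h_\nu^{-2}\ge N\alpha^4/(160\Lambda\epsilon^2)$ on the support
of $\psi$. The claim follows.
\end{proof}

In the UNSAT phase, the particle moves in the potential $V_y$. In the
harmonic approximation around a local minimum, the mode $i$ has the
zero-point variance $\hbar/(2\omega_i)$. Let $\chi_\hbar$ be the
coefficient of $\hbar$ in the mean square displacement per variable. We
take $r=1$ in Eq.~(\ref{eq:inverse}).

\begin{corollary}
\label{cor:h}
Under the assumptions of Theorem~\ref{th:dos}, with high probability
every local minimum satisfies
\begin{align}
\chi_\hbar=\frac1{2N}\sum_{i=2}^N\frac1{\omega_i}
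\ge\frac1{200\sqrt\Lambda}\log\frac1{6\epsilon}.
\end{align}
\end{corollary}

The logarithm found in Ref.~\cite{ikeda} is thus a lower bound for the
perceptron itself. No choice of generic patterns with a given covariance
bound removes it.

\section{Effects of random field}
\label{sec:rf}

Next we add to the classical model a field whose components are
independent, with mean zero and variance $\Delta$. In linear response at
zero temperature, the displacement along the mode $i$ has the mean square
$\Delta/\omega_i^4$. Let $\chi_\Delta$ be the coefficient of $\Delta$ in
the mean square displacement per variable. We take $r=4$ in
Eq.~(\ref{eq:inverse}).

\begin{corollary}
\label{cor:D}
Under the assumptions of Theorem~\ref{th:dos}, with high probability
every local minimum satisfies
\begin{align}
\chi_\Delta=\frac1N\sum_{i=2}^N\frac1{\omega_i^4}
\ge\frac1{21600\,\Lambda^2\epsilon^3}.
\end{align}
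\end{corollary}

Corollaries~\ref{cor:T}--\ref{cor:D} also hold for the linearized model
on a random half. In the treatment of Ref.~\cite{ikeda}, the inverses of
the limiting susceptibilities are the condensation points $T_c$,
$\hbar_c$, and $\Delta_c$, and Gaussian patterns give $\Delta_c=0$. This
last property can be changed by the choice of patterns. In the next
section we give patterns for which $\chi_\Delta$ stays finite as
$N\to\infty$ and is of order $\epsilon^{-3}$.

\section{Optimality of the exponents}
\label{sec:opt}

The examples below are random pattern sets, independent of the labels.
Gaussian patterns are generic almost surely and satisfy
Eq.~(\ref{eq:cov}) with high probability for any
$\Lambda>(1+\sqrt\alpha)^2$.

Let $\alpha>2$, $\beta=\alpha/2$, and $\lambda_\pm=(\sqrt\beta\pm1)^2$.
For standard Gaussian $\bxi^\nu$ and a random half $S$, the matrix $W_S$
is a Wishart matrix, which we call $\tilde W$. Its extreme eigenvalues
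converge to $\lambda_\pm$, and its spectral distribution converges to the
Marchenko-Pastur law~\cite{bs}
\begin{align}
\rho(\lambda)=\frac{\sqrt{(\lambda-\lambda_-)(\lambda_+-\lambda)}}
{2\pi\lambda}\le\frac{\sqrt{\lambda_+}}{2\pi\sqrt\lambda},
\qquad\lambda_-\le\lambda\le\lambda_+ .
\label{eq:mp}
\end{align}
Average Eq.~(\ref{eq:transfer}) over the patterns. It follows that, at
every local minimum of the Gaussian perceptron, the energy and the
density of states converge to
\begin{align}
e=\frac{\lambda_-}2,\qquad
D(\omega)=\frac{\omega^2\sqrt{\lambda_+-\lambda_--\omega^2}}
{\pi(\omega^2+\lambda_-)} .
\end{align}
These are the formulas of Ref.~\cite{ikeda} with $\alpha$ replaced by
$\alpha/2$, in agreement with Ref.~\cite{franz2015}. Since
$\lambda_-\sim\epsilon^2/16$ and $D$ is bounded, both estimates in
Theorem~\ref{th:dos} have the right order.

To attain the three susceptibility bounds as well, multiply the last
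component of every pattern by $\tau<1$, where
$\tau^2=\lambda_-/[2(\beta-1)]$. The patterns remain generic almost
surely, and $\|W\|$ does not increase. Now $W_S=B\tilde WB$ with
$B={\rm diag}(1,\dots,1,\tau)$, and
$1/\lambda_1=\|\tilde W^{-1/2}B^{-2}\tilde W^{-1/2}\|$. With the
coordinate vectors $\be_i$, we have
$\tau^{-2}\be_N\be_N^{\mathsf T}\le B^{-2}\le
1+\tau^{-2}\be_N\be_N^{\mathsf T}$. Hence
\begin{align}
\tau^{-2}(\tilde W^{-1})_{NN}\le\frac1{\lambda_1}
\le\|\tilde W^{-1}\|+\tau^{-2}(\tilde W^{-1})_{NN}.
\end{align}
Given $|S|\ge N$, the variable $N/(\tilde W^{-1})_{NN}$ is chi-squared
with $|S|-N+1$ degrees of freedom. So
$(\tilde W^{-1})_{NN}\to1/(\beta-1)$, and
\begin{align}
\lambda_-/3-o(1)\le\lambda_1\le\lambda_-/2+o(1).
\end{align}
The matrices $W_S$ and $\tilde W$ share a principal submatrix of size
$N-1$. Interlacing gives $\lambda_i\ge\tilde\lambda_{i-1}$, where the
$\tilde\lambda_i$ are the eigenvalues of $\tilde W$. Thus
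$\omega_i^2\ge(1/2-o(1))\tilde\lambda_{i-1}$, uniformly in $i\ge2$. By
Eq.~(\ref{eq:transfer}), every local minimum of $V_y$ satisfies
\begin{align}
e\ge\frac{\lambda_-}6-o(1),\qquad
\frac1N\sum_{i=2}^N\omega_i^{-r}
\le2^{r/2}\int_{\lambda_-}^{\lambda_+}
\frac{\rho(\lambda)}{\lambda^{r/2}}\,d\lambda+o(1).
\end{align}
By Eq.~(\ref{eq:mp}), the integral is $O(\log(1/\epsilon))$,
$O(\epsilon^{-1})$, and $O(\epsilon^{-3})$ for $r=1$, $2$, and $4$. This
one example attains the orders of the energy bound and of
Corollaries~\ref{cor:T}--\ref{cor:D}.

For $\alpha<2$, take Gaussian patterns and normalize them to
$|\ba_\nu|=1$. This changes all their lengths by a factor $1+o(1)$. The
largest margin converges to the positive solution of Gardner's equation
$\alpha\,\EE\max\{z+\kappa,0\}^2=1$, where $z$ is a standard Gaussian
variable~\cite{gardner,st,stojnic}. This solution is asymptotic to
$\sqrt{2\pi}\,\epsilon/8$, so Eq.~(\ref{eq:margin}) has the right order.

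For the hard-wall energy, let $\bx_*$ be a point of margin $\kappa$. Let
$\bb_j$ run over the $M+N$ vectors $\pi\ba_\nu/(2\kappa)$ and
$\pi\be_i/2$, and put $\theta_j=\bb_j\cdot(\bx-\bx_*)$. Define
$\Psi=\prod_j\cos\theta_j$ where all $|\theta_j|<\pi/2$, and $\Psi=0$
elsewhere in $\mathbb{R}^N$. Integration by parts gives
\begin{align}
\int|\nabla\Psi|^2=-\frac12\int\Psi^2\nabla^2\log\Psi
=\frac12\sum_j|\bb_j|^2\int\frac{\Psi^2}{\cos^2\theta_j}
\le\sum_j|\bb_j|^2\int\Psi^2 .
\end{align}
For the last step, note that the marginal of $\Psi^2/\cos^2\theta_j$ in
the variable $\theta_j$ is even and, by Pr\'ekopa's theorem, log-concave.
It therefore does not increase with $|\theta_j|$, and the mean of
$\cos^2\theta_j$ under it is at least $1/2$.

The support of $\Psi$ lies in $K_y\cap\{|\bx|\le2\sqrt N\}$. On a sphere
of radius at most $2\sqrt N$, the lowest Dirichlet eigenvalue of the
section of $K_y$ is at least $E_0/(2\hbar^2)$, by scaling. Hence
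\begin{align}
\frac{E_0}N\le\frac{\pi^2\hbar^2}2\left(\frac{M}{N\kappa^2}+1\right).
\end{align}
For the Gaussian patterns this is $O(\hbar^2\epsilon^{-2})$, so
Theorem~\ref{th:wall} also has the right order.

\section{Effects of unbounded covariance}
\label{sec:cov}

Patterns with a common mean, or with a few dominant directions, can
violate Eq.~(\ref{eq:cov}). A bound on their lengths is enough to keep
the power laws.

\begin{theorem}
\label{th:length}
Let the patterns be generic with $|\ba_\nu|\le1$, and make no assumption
on $\|W\|$.
\begin{itemize}
\item[(a)] For $0<\alpha<2$, Theorem~\ref{th:gaps} holds with $\Lambda$
replaced by $5\log(1+2/\epsilon)$.
\item[(b)] For $\alpha=2+\epsilon$ with $0<\epsilon\le1/6$, with high
probability every local minimum satisfies
$e\le90\,\epsilon^2\log(1+2/\epsilon)$ and
\begin{align}
\NN\Big(s\sqrt{5\log(1+12/s)}\Big)\ge\frac s{100}
\qquad\text{for all }6\epsilon\le s\le1 .
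\end{align}
\end{itemize}
\end{theorem}

\begin{proof}
We need a substitute for Eq.~(\ref{eq:kernel}). Let $R$ contain each
index independently with probability $p\ge1/3$, and suppose that
$k=1-p\alpha>0$. We claim that
\begin{align}
\frac1N\tr P_RW\le5k\log(1+1/k)+o(1).
\label{eq:log}
\end{align}
Put $X=W/5-W_R=\sum_\nu X_\nu$, where
$X_\nu=(1/5-\bm 1_{\nu\in R})\ba_\nu\ba_\nu^{\mathsf T}$. For
$b=|\ba_\nu|^2\le1$,
\begin{align}
e^{b/5}\left[1-p(1-e^{-b})\right]
\le\exp\left[b/5-p(1-e^{-1})b\right]\le1 .
\end{align}
Thus $\log\EE e^{X_\nu}\le0$ as a matrix. Independent symmetric random
matrices satisfy
$\EE\tr\exp\sum_\nu X_\nu\le\tr\exp\sum_\nu\log\EE e^{X_\nu}$, by
Lemma~3.4 of Ref.~\cite{tropp}. Hence $\EE\tr e^X\le N$.

Fix $k'\in(k,1)$ and $d=\lceil k'N\rceil$. Let $\Phi$ be the maximum of
$\tr PX$ over orthogonal projectors $P$ of rank at most $d$. It equals
the sum of the positive parts of the $d$ largest eigenvalues of $X$.
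Convexity gives $d\,e^{\Phi/d}\le d+\tr e^X$, and Jensen's inequality
gives $\EE\Phi\le d\log(1+N/d)$. Adding or removing one index changes
$\Phi$ by at most one, so $(\Phi-\EE\Phi)/N\to0$. With high probability
$\tr P_R\le d$, and then $\tr P_RW=5\tr P_RX\le5\Phi$. Letting $k'$
decrease to $k$ proves Eq.~(\ref{eq:log}). Since $\tr P_RW\le M$, the
bound also holds in mean.

The proof of Theorem~\ref{th:gaps} uses Eq.~(\ref{eq:kernel}) only to
bound $L$, with $p=1/2$ and $k=\epsilon/2$. This gives (a). The proof of
Lemma~\ref{lem:soft} uses it only in Eq.~(\ref{eq:energy}), with
$p=1-w/2\ge1/3$ and $k=k_1\ge1/(3n)$. So the lemma holds with $\Lambda$
replaced by $5\log(1+3n)$. As $n\le4/s$ in the proof of
Theorem~\ref{th:dos}, this gives (b).
\end{proof}

Put $\ell=\log(1/\epsilon)$. Integrating over quantiles as in
Eq.~(\ref{eq:inverse}), we find for small $\epsilon$ that $\chi_T$,
$\chi_\hbar$, and $\chi_\Delta$ are at least absolute constants times
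$(\epsilon\ell)^{-1}$, $\sqrt\ell$, and $(\epsilon^3\ell^2)^{-1}$. The
harmonic quantum susceptibility thus diverges at the transition for all
generic patterns of bounded length.

\section{Summary and discussions}
\label{sec:sum}

We showed that the zero-margin perceptron with random labels and generic
patterns has, on average, the same stationary points of positive energy
as the linearized perceptron with half of the constraints. This explains
the agreement in the UNSAT phase that was observed in Ref.~\cite{ikeda}.
For bounded covariance, no choice of generic patterns weakens the
singularities found there for the energy and for the harmonic thermal and
quantum susceptibilities. The random-field susceptibility can be made
finite, but not smaller than order $\epsilon^{-3}$. In the SAT phase,
Gaussian patterns give the largest possible order of the margin and,
among normalized patterns, the smallest possible order of the hard-wall
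energy.

The randomness of the labels is needed. Two copies of each coordinate
vector with opposite labels give $e=1/2$ at $\alpha=2$, and a small
generic perturbation barely changes this value.

The following questions remain open.
\begin{itemize}
\item Our susceptibilities in the UNSAT phase are harmonic coefficients
at fixed $N$. If $N\to\infty$ is taken at fixed $T$, $\hbar$, or
$\Delta$, contacts open and close, and our proofs do not cover that order
of limits. Theorem~\ref{th:wall} has no such restriction.

\item We did not optimize the constants, and we do not know whether the
logarithms in Theorem~\ref{th:length} are necessary.

\item For $\alpha>2$, the mean number of local minima of positive energy
tends to two for all generic patterns. Its limiting distribution is not
determined by our argument, even for Gaussian patterns.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{cover} T. M. Cover, IEEE Trans. Electron. Comput.
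\textbf{EC-14}, 326 (1965).

\bibitem{gardner} E. Gardner, J. Phys. A \textbf{21}, 257 (1988).

\bibitem{st} M. Shcherbina and B. Tirozzi, Commun. Math. Phys.
\textbf{234}, 383 (2003).

\bibitem{artiaco} C. Artiaco, F. Balducci, G. Parisi, and
A. Scardicchio, \emph{Quantum jamming: critical properties of a quantum
mechanical perceptron}, arXiv:2003.01073.

\bibitem{franz2015} S. Franz, G. Parisi, P. Urbani, and F. Zamponi,
Proc. Natl. Acad. Sci. U.S.A. \textbf{112}, 14539 (2015).

\bibitem{franz2017} S. Franz, G. Parisi, M. Sevelev, P. Urbani, and
F. Zamponi, SciPost Phys. \textbf{2}, 019 (2017).

\bibitem{franz2019} S. Franz, T. Maimbourg, G. Parisi, and
A. Scardicchio, Proc. Natl. Acad. Sci. U.S.A. \textbf{116}, 13768 (2019).

\bibitem{ikeda} H. Ikeda, \emph{Universality of classical and quantum
SAT-UNSAT transitions of convex continuous satisfaction problems},
arXiv:2208.08162.

\bibitem{shinzato} T. Shinzato and Y. Kabashima, J. Phys. A \textbf{41},
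324013 (2008).

\bibitem{openai} OpenAI, \emph{The spherical perceptron with
bi-orthogonally invariant disorder}, preprint (2026),
github.com/openai/math.

\bibitem{gerace} F. Gerace, F. Krzakala, B. Loureiro, L. Stephan, and
L. Zdeborov\'a, \emph{Gaussian universality of perceptrons with random
labels}, arXiv:2205.13303.

\bibitem{kentdobias} J. Kent-Dobias, \emph{Stationary point complexity
via minimal supersymmetry breaking}, arXiv:2606.28298.

\bibitem{wei} F. Wei, J. Math. Anal. Appl. \textbf{445}, 1530 (2017).

\bibitem{kunisky} D. Kunisky, \emph{Generic MANOVA limit theorems for
products of projections}, arXiv:2301.09543.

\bibitem{mourtada} J. Mourtada, \emph{Exact minimax risk for linear least
squares, and the lower tail of sample covariance matrices},
arXiv:1912.10754.

\bibitem{wnw} M. Wyart, S. R. Nagel, and T. A. Witten, Europhys. Lett.
\textbf{72}, 486 (2005).

\bibitem{yan} L. Yan, E. DeGiuli, and M. Wyart, \emph{On variational
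arguments for vibrational modes near jamming}, arXiv:1601.02141.

\bibitem{maysmith} J. H. May and R. L. Smith, Math. Program. \textbf{24},
39 (1982).

\bibitem{adler} I. Adler and N. Megiddo, J. ACM \textbf{32}, 871 (1985).

\bibitem{klivans} C. J. Klivans and E. Swartz, Discrete Comput. Geom.
\textbf{46}, 417 (2011).

\bibitem{kabluchko} Z. Kabluchko, \emph{An identity for the coefficients
of characteristic polynomials of hyperplane arrangements}, Discrete
Comput. Geom. (2023).

\bibitem{bs} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of
Large Dimensional Random Matrices}, 2nd ed. (Springer, New York, 2010),
Chaps.~3 and 5.

\bibitem{stojnic} M. Stojnic, \emph{Another look at the Gardner problem},
arXiv:1306.3979.

\bibitem{tropp} J. A. Tropp, Found. Comput. Math. \textbf{12}, 389
(2012).

\end{thebibliography}

\end{document}
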